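# The Price of Adapting to Both Non-stationarity and Corruption in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandits and episodic reinforcement learning in an environment that has $L$ stationary segments and is also corrupted by an adaptive adversary with budget $C$. Neither $L$ nor $C$ is known. Each difficulty alone can be handled at no cost, with regret $\widetilde O(\sqrt{LT})$ or $\widetilde O(\sqrt T+C)$. We show that the sum of these rates is unattainable, and we determine the optimal replacement. For any $R\in[\sqrt T,T]$, we give a black-box reduction with dynamic regret $\widetilde O\big(R+C+\sqrt{LT(1+C/R)}\big)$ simultaneously for all $L$ and $C$. For multi-armed bandits, we prove a matching lower bound for every algorithm whose stationary regret is $R$. Thus the rate $\sqrt{LT}+C$ is attainable if either $L$ or $C$ is known, or if the corruption is oblivious. Otherwise the best possible overhead is a factor $\widetilde\Theta(T^{1/8})$. We also obtain a bound for gradual drift that is optimal among general reductions. The results apply to linear bandits, tabular MDPs and linear MDPs.

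## 1 Introduction

Most regret guarantees in reinforcement learning assume that rewards and transitions stay fixed. Two relaxations of this assumption have been studied extensively.

In *non-stationary* learning, the environment changes and the learner must follow it. Suppose that it consists of $L$ stationary segments, or has total variation $V$. The MASTER reduction of Wei and Luo (2021) achieves dynamic regret $\min\{\sqrt{LT},\,\sqrt T+V^{1/3}T^{2/3}\}$ without knowing $L$ or $V$. Here and in the rest of this section, we omit logarithmic and problem-size factors.

In *corruption-robust* learning, the environment is fixed and the learner must ignore an adversary who tampers with it. The adversary may react to the learner's past behavior. The COBE reduction of Wei, Dann and Zimmert (2022) achieves regret $\sqrt T+C$ without knowing the total corruption $C$.

When both effects are present, the learner has to decide whether surprising feedback signals a change or an attack. Existing methods do not settle this. MASTER needs the environment to be fixed in advance, and counting corruption as drift costs $C^{1/3}T^{2/3}$. COBE competes with a single policy. To our knowledge, the following question has been open even for multi-armed bandits: *what is the optimal regret when the number of changes and the amount of adaptive corruption are both unknown?*

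We answer this question up to logarithmic factors. Let $R\ge\sqrt T$ be the regret that the learner accepts in stationary, uncorrupted environments. The optimal regret is then
$$R+C+\sqrt{LT\,(1+C/R)},$$
capped at $T$. Besides its additive cost, corruption multiplies the effective number of changes by $1+C/R$. For $R=\sqrt T$, the rate is $\sqrt{LT}+C+T^{1/4}\sqrt{LC}$. This recovers MASTER's rate when $C\le\sqrt T$ and COBE's rate when $L=1$. The third term cannot be removed. Table 1 compares our bounds with earlier ones.

Our method builds on the sub-sampling principle behind COBE. An instance that is selected with probability $\alpha$ in each round sees about an $\alpha$ fraction of the corruption, and it can be judged from its rewards alone. We apply this principle to change detection. Like MASTER, we launch fresh instances on random time windows, but we make two changes:

- Each instance spreads its samples thinly over its window. To conceal a change from it, the adversary must pay in proportion to the regret of the *whole window*.
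- A successful instance does not trigger a restart by itself. It adds to a tally an amount proportional to the cost of faking that success.

The first change makes concealment expensive, and the second makes false alarms expensive.

**Table 1.** Regret in terms of $T,L,V,C$ and a tuning parameter $R\ge \sqrt T$. No listed algorithm knows $L$, $V$ or $C$.

| Algorithm | Setting | Corruption | Regret |
|---|---|---|---|
| Wei and Luo (2021) | general | none | $\sqrt{LT}$ |
| Wei and Luo (2021) | general | oblivious | $\sqrt T+(V+C)^{1/3}T^{2/3}$ |
| Wei et al. (2022) | general, $L=1$ | adaptive | $\sqrt T+C$ |
| Zhang (2026) | bandits | oblivious | $\sqrt{LT}+C$ |
| EXP3.S (Auer et al., 2002) | bandits | adaptive | $R+C+LT/R$ |
| **Corollary 4** | general | adaptive | $R+C+\sqrt{LT(1+C/R)}$ |
| **Corollary 4** | general | adaptive | $R+C+(VT^2(1+C/R))^{1/3}$ |
| **Corollary 5** | general | oblivious | $\sqrt{LT}+C$ |
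| **Theorem 6** (lower bound) | bandits | adaptive | $R+C+\sqrt{LT(1+C/R)}$ |

## 2 Problem Setting

The learner has a policy set $\Pi$. A *model* $M$ assigns to each policy a distribution over a reward in $[0,1]$ and an observation, such as a trajectory. We write $\mu_M(\pi)$ for the mean reward and $\mu^\star_M=\sup_\pi\mu_M(\pi)$. Models carry a pseudometric $\mathrm{dist}$ with
$$\sup_\pi|\mu_M(\pi)-\mu_{M'}(\pi)|\le \mathrm{dist}(M,M')\le1 .$$
A known class $\mathcal M$ contains the well-specified models.

A *nominal* sequence $M_1,\dots,M_T$ is fixed in advance. In round $t$, an adversary first chooses a model $\widetilde M_t$, which need not lie in $\mathcal M$. It may use the entire past, including the learner's internal state, but not the learner's random draws in round $t$. The learner then chooses $\pi_t$ and receives a reward $r_t$ and an observation from $\widetilde M_t$.

The corruption in round $t$ is $c_t=\mathrm{dist}(M_t,\widetilde M_t)$. The adversary obeys $\sum_tc_t\le C$ for a budget $C$ unknown to the learner. The dynamic regret is
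$$\mathrm{Reg}(T)=\sum_{t=1}^T\big(\mu^\star_{M_t}-\mu_{M_t}(\pi_t)\big).$$

**Bandits.** In multi-armed and linear bandits, policies are actions and $\mathrm{dist}(M,M')=\sup_a|\mu_M(a)-\mu_{M'}(a)|$.

**Episodic MDPs.** The horizon is $H$, the initial state is fixed, and per-step rewards lie in $[0,1/H]$. We truncate the corruption measure of Wei et al. (2022) at one. That is, $\mathrm{dist}(M,M')=\min\{1,\,H\sup_f\|\mathcal T_Mf-\mathcal T_{M'}f\|_\infty\}$, where $\mathcal T_M$ is the Bellman operator and $f$ ranges over $[0,1]$-valued functions of the state.

**Other notation.** Fix $\delta\in(0,1)$, and let $\iota=\ln(11T^3/\delta)$ and $m=\lfloor\log_2T\rfloor+1$. A *dyadic interval* is a set $\{jN+1,\dots,(j+1)N\}$ with $N$ a power of two. The notation $\widetilde O$ hides polylogarithmic factors.

### 2.1 Measuring Non-stationarity

When all $M_t$ lie in $\mathcal M$, the two standard measures are
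$$L=1+\sum_{t<T}\mathbf 1[M_t\ne M_{t+1}],\qquad V=\sum_{t<T}\mathrm{dist}(M_t,M_{t+1}).$$
We treat them together. An *anchor sequence* is a deterministic sequence $\bar M_1,\dots,\bar M_T\in\mathcal M$. We denote its number of constant segments by $\bar L$, and its deviation by $D=\sum_t\mathrm{dist}(M_t,\bar M_t)$. Anchors appear only in the analysis.

Let $\bar\mu_t=\mu^\star_{\bar M_t}$ and $e_t=\mathrm{dist}(\widetilde M_t,\bar M_t)$. For a set $J$ of rounds, $C_J$, $D_J$ and $E_J$ denote the sums over $J$ of $c_t$, $\mathrm{dist}(M_t,\bar M_t)$ and $e_t$, respectively. The triangle inequality gives $E_J\le C_J+D_J$.

## 3 Upper Bounds via Sub-sampled Probes

We need a base algorithm for the stationary problem that tolerates a small, known amount of corruption.

**Assumption 1 (base algorithm).** There are a known $\gamma\ge1$ and a known integer $\beta\ge\gamma\iota$ with the following property. For every $n\le T$, every $M\in\mathcal M$ and every adversary, the algorithm $\mathsf{ALG}(n)$ satisfies, with probability at least $1-e^{-\iota}$ and for all $k\le n$,
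$$\sum_{s=1}^k\mathrm{dist}(\widetilde M_s,M)\le\frac{\sqrt{\beta n}}{\gamma}\quad\Longrightarrow\quad\sum_{s=1}^k(\mu_M^\star-r_s)\le\sqrt{\beta n}.$$

The base algorithm need not be optimistic, and it never receives importance-weighted feedback. Section 5 gives examples. Throughout, $\lambda=16\beta$.

### 3.1 Single Block Algorithm

Algorithm 1 runs for at most $B$ rounds, where $B\le T$ is a power of two. We index these rounds by $1,\dots,B$. The algorithm receives a guess $v\in[0,1]$ of the optimal value and monitors whether that guess remains adequate. Let $\rho=\sqrt{\lambda B}$.

A *probe* is a pair $(J,\varepsilon)$, where $J\subseteq[B]$ is dyadic, $\varepsilon\in\{1,\frac12,\frac14,\dots\}$, and
$$\varepsilon^2|J|\ge2^{10}m\lambda. \tag{1}$$
It tests whether the optimal value on $J$ is at least $v+\varepsilon$. Its sample size, sampling rate and weight are
$$n=\frac{\lambda}{\varepsilon^2},\qquad \alpha=\frac{4n}{|J|},\qquad w=\varepsilon|J| .$$
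The weight is the reward at stake in the window. The *deficit* of an instance is the sum of $v-r_t$ over the rounds it has played.

> **Algorithm 1: Sub-sampled Probes with Outcome Tally, $\mathsf{SPOT}(B,v)$**
>
> Start a *main* instance of $\mathsf{ALG}(B)$ and set $\Phi=0$. *Schedule* each probe independently with probability $\min\{1,w/\rho\}$.
>
> For $t=1,\dots,B$:
> 1. Activate each scheduled probe whose window starts at $t$, with a fresh instance of $\mathsf{ALG}(n)$.
> 2. Select one instance at random. Each active probe has probability equal to its $\alpha$, and the main instance has the remaining probability. Play and update only the selected instance.
> 3. If a probe has just made its $n$-th play and its average reward is at least $v+\varepsilon/2$, declare a *hit* and add its $w$ to $\Phi$.
> 4. Deactivate each probe that has made $n$ plays, has deficit above $\varepsilon n$, or has reached the end of its window.
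> 5. If $\Phi\ge\rho$, or if the main instance has deficit above $5\rho$, return **alarm**.
>
> Return the average reward of the main instance (zero if it never played).

Step 2 is well defined. Each round lies in at most $m$ dyadic intervals, and each interval supports at most $m$ probes. By (1), the rates of the probes on one interval form a geometric sequence with ratio 4 and largest term at most $1/(256m)$. The main instance therefore always has probability at least $2/3$.

The next two lemmas hold on a good event of probability at least $1-\delta$, defined in Appendix C. The first says that an alarm without a change is expensive.

**Lemma 1.** No alarm occurs if $B\le\lambda$. Now suppose that $B>\lambda$ and that $v$ was returned by an immediately preceding block of length $B'\in\{B/2,B\}$. Let $I$ be the set of rounds played in the two blocks. If the anchor is constant on $I$ and an alarm occurs, then $\rho\le128m^2\gamma E_I$.

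The second bounds the regret that can accumulate before an alarm, whatever the value of $v$.

**Lemma 2.** Let $I$ be the set of rounds played in a block, and suppose that the anchor changes $s$ times within $I$. Then
$$\sum_{t\in I}(\bar\mu_t-r_t)\le\widetilde O\Big(\rho+\gamma(C_I+D_I)+\sqrt{s\rho\,(\rho+\gamma C_I)}\Big).$$

To see where the last term comes from, consider $s$ windows, each hiding regret $w<\rho$. About $sw/\rho$ of them are probed. Each probed window either adds $w$ to the tally or costs the adversary about $w/\gamma$. If there is no alarm, then $sw^2/\rho\lesssim\rho+\gamma C_I$, which bounds the total hidden regret $sw$.

### 3.2 Robustness to Unknown Changes and Corruption

> **Algorithm 2: Sub-sampled PrObes with REstarts, $\mathsf{SPORE}(R)$**
>
> The input satisfies $\sqrt{\beta T}\le R\le T$. Let $W$ be the largest power of two not exceeding $\beta T^2/R^2$. Set $(B,v)=(1,0)$.
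>
> Repeat the following until $T$ rounds have been played. Run $\mathsf{SPOT}(B,v)$. After an alarm, set $(B,v)=(1,0)$. Otherwise, set $v$ to the returned value and $B\leftarrow\min\{2B,W\}$.

**Theorem 3.** Under Assumption 1, for every anchor sequence, $\mathsf{SPORE}(R)$ satisfies with probability at least $1-\delta$
$$\mathrm{Reg}(T)=\widetilde O\Big(R+\gamma(C+D)+\sqrt{\beta\kappa\bar LT}\Big),\qquad\text{where }\kappa=1+\frac{\gamma C}{R}.$$

**Corollary 4.** If all $M_t$ lie in $\mathcal M$, then with probability at least $1-\delta$,
$$\mathrm{Reg}(T)=\widetilde O\Big(R+\gamma C+\min\big\{\sqrt{\beta\kappa LT},\ (\beta\gamma\kappa VT^2)^{1/3}\big\}\Big).$$

**Corollary 5.** If all $M_t$ lie in $\mathcal M$, regret $\widetilde O(\sqrt{\beta LT}+\gamma C)$ is achievable in each of the following cases:

- (a) $L$ is known and $C$ is not.
- (b) $C$ is known and $L$ is not.
- (c) Neither is known, but $\widetilde M_1,\dots,\widetilde M_T$ are fixed in advance.

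## 4 Lower Bounds

### 4.1 Abrupt Changes

Fix $T\ge K\ge2$ and any algorithm for $K$-armed Bernoulli bandits. Let $F(L,C)$ be its worst-case expected regret over nominal sequences with at most $L$ segments and adversaries with budget $C$.

**Theorem 6.** Let $R=F(1,0)$. There is an absolute constant $c>0$ such that, for all $L\in[T]$ and $C\ge0$,
$$F(L,C)\ge c\min\Big\{T,\ R+C+\sqrt{KLT(1+C/R)}\Big\}.$$

The adversary in the proof uses only the learner's past actions. For bandits, Assumption 1 holds with $\beta=\widetilde O(K)$ and $\gamma=O(1)$. Hence, up to logarithmic factors, *every* algorithm is dominated by some $\mathsf{SPORE}(R)$ at all pairs $(L,C)$ simultaneously. This also determines the price of not knowing the two parameters.

**Corollary 7.** For $K$-armed Bernoulli bandits,
$$\inf_{\text{algorithms}}\ \sup_{L,C}\ \frac{F(L,C)}{\min\{T,\sqrt{KLT}+C\}}=\widetilde\Theta\big((T/K)^{1/8}\big).$$

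### 4.2 Gradual Drift

The drift bound in Corollary 4 cannot be improved under Assumption 1 alone. Define $G(V,C)$ as we defined $F(L,C)$, with the constraint on segments replaced by variation at most $V$.

**Theorem 8.** There is a class $\mathcal M$ satisfying Assumption 1 with $\beta=O(\iota^2)$ and $\gamma=O(1)$ on which the following holds for an absolute constant $c>0$. For every algorithm, with $R=G(0,0)$, and all $V,C\ge0$,
$$G(V,C)\ge c\min\Big\{T,\ R+C+\big(VT^2(1+C/R)\big)^{1/3}\Big\}.$$

## 5 Applications to Different Settings

Any $\sqrt T$-regret algorithm with an additive penalty for a *known* corruption budget can serve as the base algorithm.

**Lemma 9.** Suppose that an algorithm, given $n$ and $\theta$, ensures
$$\sum_{s\le n}\big(\mu^\star_M-\mu_M(\pi_s)\big)\le\sqrt{\beta_1n}+\beta_2\theta+\beta_3$$
with probability at least $1-e^{-\iota}/2$, for all $M\in\mathcal M$ and all adversaries with $\sum_{s\le n}\mathrm{dist}(\widetilde M_s,M)\le\theta$. Then Assumption 1 holds with $\gamma=4(\beta_2+1)$ and $\beta=\lceil\max\{16\beta_1,4\beta_3,4\gamma\iota\}\rceil$.

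The table below lists published high-probability guarantees and the resulting parameters. It omits logarithmic and $\mathrm{poly}(H)$ factors.

| Setting | Base algorithm | Regret with known budget $\theta$ | $\beta$ | $\gamma$ |
|---|---|---|---|---|
| $K$-armed bandits | EXP3.P (Auer et al., 2002) | $\sqrt{Kn}+\theta$ | $K$ | $1$ |
| Linear bandits with bounded norms | CW-OFUL (He et al., 2022) | $d\sqrt n+d\theta$ | $d^2$ | $d$ |
| Tabular MDPs | Robust UCBVI (Lykouris et al., 2021; Wei et al., 2022) | $\sqrt{SAn}+SA\theta+S^2A$ | $S^2A$ | $SA$ |
| Linear MDPs | Robust VARLin (Wei et al., 2022) | $d^{4.5}\sqrt n+d^4\theta$ | $d^9$ | $d^4$ |

Theorem 3 and its corollaries apply to every row. At most $m^2+1$ instances are active at any time, so the reduction preserves polynomial running time. The base algorithm in the last row is not computationally efficient.

## 6 Conclusions and Future Work

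Adapting to unknown changes is free, and so is adapting to unknown adaptive corruption, but adapting to both has a polynomial price. We determined this price up to logarithmic factors and attained it with a general reduction. Several questions remain.

- Theorem 8 uses a specially constructed class. For drifting $K$-armed bandits with $C\gg R$, we do not know whether Corollary 4 is tight.
- Our tests compare rewards with a single number $v$, so they do not cover adversarially chosen contexts.
- The dependence on problem size is tight for multi-armed bandits. We make no such claim for the other settings.

## Appendix A. Related Work

**Non-stationary learning.** Besbes et al. (2014) established the rate $V^{1/3}T^{2/3}$ for bandits with known $V$. Auer et al. (2019) and Chen et al. (2019) removed the need for prior knowledge by exploring at randomly scheduled scales. Wei and Luo (2021) turned this into a black-box reduction. Our doubling blocks, random launches and two kinds of alarm follow their design. Wang (2025) replaced optimistic predictions by observed average rewards. Hu et al. (2026) treat drift as local misspecification in linear bandits, much as our anchors do.

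**Corruption robustness.** Lykouris et al. (2018) introduced sub-sampling to dilute corruption. Wei et al. (2022) combined it with black-box base algorithms and a test that uses only rewards. Our probes use that mechanism. The new ingredients are the separate choice of window length and sample size, the weighted tally, and the analysis that charges concealed changes to the adversary.

**Switching regret.** A switching regret bound on the corrupted rewards implies a bound in our setting with an additional $O(C)$. This gives the two earlier bandit rows of Table 1. Zhang (2026) adapts to the number of switches against oblivious adversaries, so Corollary 5(c) is already known for multi-armed bandits.

Marinov and Zimmert (2021) showed that such adaptation is impossible when the switches are chosen adaptively; see also Qian and Wei (2026). Our lower bounds borrow their device of withdrawing an opportunity once the learner inspects it. In our setting the changes are fixed in advance, and every withdrawal must be paid for in corruption. This produces the joint dependence on $L$ and $C$.

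## Appendix B. Concentration Inequalities

**Lemma 10.** Let $X_t\in[0,b]$ be adapted, with conditional means $x_t$, and let $z>0$. Each of the following holds for all $k$ simultaneously, with probability at least $1-e^{-z}$:
$$\sum_{t\le k}X_t\le2\sum_{t\le k}x_t+bz,\qquad\quad\sum_{t\le k}x_t\le2\sum_{t\le k}X_t+2bz .$$

*Proof.* On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. Hence $\exp\big(\sum_t(X_t-2x_t)/b\big)$ and $\exp\big(\sum_t(x_t/2-X_t)/b\big)$ are supermartingales. Apply Ville's inequality. ∎

We also use the maximal Azuma–Hoeffding inequality. Suppose that each of $n$ martingale differences lies conditionally in an interval of length one. Then all their partial sums are at most $\sqrt{n\iota}$ with probability at least $1-e^{-2\iota}$.

## Appendix C. Omitted Proofs in Section 3

### C.1 The Good Event

Fix an anchor sequence. For every instance that is started, with horizon $n$, we require the following. For a main instance, $n=B$.

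- **(G1)** The implication in Assumption 1 holds on the rounds that the instance plays, where $M$ is the anchor at its activation.
- **(G2)** All partial sums of $r_t-\mu_{\widetilde M_t}(\pi_t)$ over its plays are at most $\sqrt{n\iota}$.
- **(G3)** At all times, its number of plays is at least half the sum of its selection probabilities so far, minus $\iota$.
- **(G4)** If it is a probe, then at all times the sum of $e_t$ over its plays is at most $2\alpha E_{J'}+\iota$, where $J'$ is the elapsed part of its window.

Condition on the history at activation. From the instance's point of view, the rest of the system is a randomized adaptive adversary, so (G1) follows from Assumption 1. Property (G2) follows from Azuma–Hoeffding, and (G3) and (G4) follow from Lemma 10. For (G4), we use that $e_t$ is fixed before the selection in round $t$.

Next consider a block and a time $u\le B$ within the horizon. Split each anchor segment of $[u]$ into its maximal dyadic subintervals. There are at most $2m$ of these per segment. Let $\mathcal P_u$ be the set of resulting intervals $J$ on which the constant $g_J=\bar\mu_t-v$ is positive.

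For $J\in\mathcal P_u$, let $\varepsilon_J$ be the largest number in $\{1,\frac12,\dots\}$ not exceeding $g_J$, and let $w_J=\varepsilon_J|J|$. Define
$$\mathcal G_u=\big\{J\in\mathcal P_u:\ (J,\varepsilon_J)\text{ satisfies (1) and }\gamma D_J\le w_J/128\big\}.$$
Let $Z_J$ indicate that $(J,\varepsilon_J)$ is scheduled. For every block we require:

- **(G5)** The sum of $\varepsilon n$ over all scheduled probes is at most $(2m^2+\iota)\rho$.
- **(G6)** For every $u$,
$$\sum_{J\in\mathcal G_u:\,w_J<\rho}\frac{w_J^2}{\rho}\le2\sum_{J\in\mathcal G_u}Z_Jw_J+2\rho\iota .$$

To verify (G5), note that (1) and $|J|\le B$ give
$$\varepsilon\ge32\rho/B. \tag{2}$$
Thus $\varepsilon n=\lambda/\varepsilon\le\rho$. There are at most $m^2$ pairs $(|J|,\varepsilon)$, and each contributes at most $\frac B{|J|}\cdot\frac{\varepsilon|J|}\rho\cdot\frac\lambda\varepsilon=\rho$ in expectation. Lemma 10 with $b=\rho$ gives (G5).

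For (G6), the set $\mathcal G_u$ and its weights are determined before the scheduling coins are drawn. This is where we use that the nominal sequence is fixed in advance. If $w_J<\rho$, then $\mathbb E[Z_Jw_J]=w_J^2/\rho$, so Lemma 10 applies with $b=\rho$.

Finally, we require:

- **(G7)** $\sum_{t\le T}\big(r_t-\mu_{\widetilde M_t}(\pi_t)\big)\le\sqrt{T\iota}$.

At most $m^2+1$ instances and one block start in each round. The number of requirements is therefore at most $4T(m^2+1)+T(T+1)+1\le11T^3$. Each fails with probability at most $e^{-\iota}$, so all hold with probability at least $1-\delta$. We work on this event from now on.

Every probe satisfies
$$\sqrt{n\iota}\le\sqrt{\beta n}=\frac{\varepsilon n}4,\qquad\gamma\iota\le\beta\le\frac{\varepsilon n}{16}. \tag{3}$$

**Lemma 11.** Let $(J,\varepsilon)$ be a scheduled probe whose window has fully elapsed within its block. Suppose that the anchor is constant on $J$ with optimal value $\bar\mu\ge v+\varepsilon$, and that $\gamma E_J\le w/64$. Then the probe is a hit.

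*Proof.* By (G4) and (3), the sum of $e_t$ over its plays is at most
$$\frac{8n}{|J|}\cdot\frac{\varepsilon|J|}{64\gamma}+\frac{\varepsilon n}{16\gamma}\le\frac{\sqrt{\beta n}}\gamma .$$
By (G1), its deficit after $k$ plays is then at most $\varepsilon n/4-k\varepsilon$. So it is never deactivated because of its deficit.

If it made fewer than $n$ plays, it would be active throughout $J$. Then (G3) would give at least $\alpha|J|/2-\iota=2n-\iota\ge n$ plays, a contradiction. Hence it makes $n$ plays, and its average reward is at least $v+3\varepsilon/4$. ∎

### C.2 Proof of Lemma 1

If $B\le\lambda$, then no pair satisfies (1), and the main deficit is at most $B\le\rho$. So there is no alarm.

Let $B>\lambda$, and let $\bar\mu$ be the optimal value of the common anchor. Suppose that $E_I<\rho/(128m^2\gamma)$. We show that no alarm occurs. Since $E_I\le\sqrt{\beta B'}/\gamma$, the conclusion of (G1) applies to the main instances of both blocks.

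*Accuracy of $v$.* We have $B'>8\beta\ge8\iota$. By (G3), the previous main instance made $n'\ge B'/3-\iota\ge B'/5$ plays. By (G1), $n'(\bar\mu-v)\le\sqrt{\beta B'}$. By (G2) and $\mu_{\widetilde M_t}(\pi_t)\le\bar\mu+e_t$,
$$n'(v-\bar\mu)\le E_I+\sqrt{B'\iota}\le2\sqrt{\beta B'}.$$
Therefore
$$|v-\bar\mu|\le10\sqrt{\beta/B'}\le4\rho/B. \tag{4}$$

*The main deficit.* By (4) and (G1), it never exceeds $4\rho+\sqrt{\beta B}<5\rho$.

*The tally.* By (2) and (4), $\bar\mu-v\le\varepsilon/8$ for every probe. If $(J,\varepsilon)$ is a hit, then (G2), (G4) and (3) give
$$\frac{\varepsilon n}2\le\sum_{\text{its plays}}(r_t-v)\le\frac{\varepsilon n}4+\Big(\frac{8n}{|J|}E_{J\cap I}+\frac{\varepsilon n}{16}\Big)+\frac{\varepsilon n}8 .$$
Rearranging gives $w\le128E_{J\cap I}$. Each round lies in the windows of at most $m^2$ probes, so $\Phi\le128m^2E_I<\rho$. ∎

### C.3 Proof of Lemma 2

Let $I=[\tau]$, and write $\bar\mu_t-r_t=(v-r_t)+(\bar\mu_t-v)$.

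The main deficit is at most $5\rho+1$. Each probe's deficit is at most $\varepsilon n+1\le2\varepsilon n$. By (G5),
$$\sum_{t\in I}(v-r_t)\le5\rho+1+2(2m^2+\iota)\rho=\widetilde O(\rho).$$

For the other part, let $u=\tau-1$ and $P=2m(s+1)$, so that $|\mathcal P_u|\le P$. Since $g_J<2\varepsilon_J$,
$$\sum_{t\in I}(\bar\mu_t-v)\le1+2\sum_{J\in\mathcal P_u}w_J .$$

We first bound the scheduled weight $Y=\sum_{J\in\mathcal G_u}Z_Jw_J$. Suppose that $J\in\mathcal G_u$ is scheduled and $\gamma C_J\le w_J/128$. Then $\gamma E_J\le w_J/64$, and Lemma 11 gives a hit by round $u$. The tally after round $u$ is below $\rho$, and the intervals in $\mathcal G_u$ are disjoint. Hence
$$Y\le\rho+128\gamma C_I .$$

Every $J\in\mathcal P_u$ belongs to at least one of four groups.

1. *Intervals violating (1).* Here $w_J\le32\sqrt{m\lambda|J|}$. By Cauchy–Schwarz, their total weight is at most $32\rho\sqrt{mP}$.
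2. *Intervals with $\gamma D_J>w_J/128$.* Their total weight is at most $128\gamma D_I$.
3. *Members of $\mathcal G_u$ with $w_J\ge\rho$.* These are always scheduled, so their total weight is at most $Y$.
4. *Members of $\mathcal G_u$ with $w_J<\rho$.* By Cauchy–Schwarz and (G6), their total weight is at most $\sqrt{2P\rho(Y+\rho\iota)}$.

The four bounds sum to $\widetilde O\big(\gamma(C_I+D_I)+\sqrt{(s+1)\rho(\rho+\gamma C_I)}\big)$. The lemma follows because $\sqrt{\rho(\rho+\gamma C_I)}\le\rho+\gamma C_I$. ∎

### C.4 Proof of Theorem 3

By (G7) and the defining property of $\mathrm{dist}$,
$$\mathrm{Reg}(T)\le\sum_{t\le T}(\bar\mu_t-r_t)+C+D+\sqrt{T\iota}.$$
Index the blocks by $j$. Block $j$ has parameters $B_j$ and $\rho_j$, corruption $C_j$, and $s_j$ anchor changes. Lemma 2 and Cauchy–Schwarz, with $\sum_js_j\le\bar L$, give
$$\mathrm{Reg}(T)=\widetilde O\bigg(\sqrt T+\gamma(C+D)+\sum_j\rho_j+\sqrt{\bar L\sum_j\big(\rho_j^2+\gamma\rho_jC_j\big)}\bigg). \tag{5}$$

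Each block either has $B_j=1$ or directly follows a completed block of length at least $B_j/2$. Hence $\sum_jB_j\le3T$. Also, $\rho_j\le\sqrt{\lambda W}\le4\beta T/R$. Therefore
$$\sum_j\big(\rho_j^2+\gamma\rho_jC_j\big)\le48\beta T+\frac{4\beta T\gamma C}R\le48\beta\kappa T .$$

It remains to bound $\sum_j\rho_j$. The blocks with $B_j=W$ contribute at most $(3T/W)\sqrt{\lambda W}\le17R$, because $W>\beta T^2/(2R^2)$.

For the other blocks, divide the run into *epochs* at the alarms. Within an epoch, their lengths double. They therefore contribute at most $4\rho_{\mathrm{last}}$, where $\rho_{\mathrm{last}}$ is the parameter of the epoch's last block. There are two kinds of epochs.

- At most $\bar L$ epochs contain an anchor change or are the final epoch. By Cauchy–Schwarz, their values of $\rho_{\mathrm{last}}$ sum to at most $\sqrt{3\lambda\bar LT}$.
- Every other epoch has a constant anchor and ends in an alarm. Its last block has $B>\lambda$, so the preceding block belongs to the same epoch. By Lemma 1 and the disjointness of epochs, these values of $\rho_{\mathrm{last}}$ sum to at most $128m^2\gamma(C+D)$.

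Substituting these bounds into (5) proves the theorem. ∎

### C.5 Proofs of the Corollaries

*Corollary 4.* For the first bound, take $\bar M_t=M_t$.

For the second, let $x=\big(\beta\kappa T^2/(\gamma V)^2\big)^{1/3}$ and $\ell=\min\{T,\lceil x\rceil\}$, with $\ell=T$ if $V=0$. Cut $[T]$ into consecutive intervals of length $\ell$, the last possibly shorter. Anchor each interval at its first model. Then $\bar L\le1+T/x$ and $D\le(\ell-1)V\le xV$, so
$$\gamma D+\sqrt{\beta\kappa\bar LT}\le\sqrt{\beta\kappa T}+2(\beta\gamma\kappa VT^2)^{1/3}.$$
This also holds when $V=0$. Since $\beta T\le R^2$, we have $\sqrt{\beta\kappa T}\le R\kappa=R+\gamma C$. Apply Theorem 3 to whichever anchor sequence gives the smaller bound. ∎

*Corollary 5.* For (a), take $R=\sqrt{\beta LT}$, so that $\sqrt{\beta\kappa LT}\le R\kappa=R+\gamma C$. For (b), take $R=\max\{\sqrt{\beta T},\gamma C\}$, so that $\kappa\le2$.

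For (c), take $R=\sqrt{\beta T}$. Regard $(\widetilde M_t)$ as an uncorrupted nominal sequence and $(M_t)$ as its anchor sequence. Then $\kappa=1$ and $D\le C$, and the two definitions of regret differ by at most $2C$.

In each case, the claim is trivial if the prescribed $R$ exceeds $T$. ∎

## Appendix D. Omitted Proofs in Section 4

We describe each adversary without a budget. The actual adversary follows the same rule until the next corruption would exceed $C$, and then stops corrupting. Under the natural coupling, the two runs coincide whenever the unrestricted adversary spends at most $C$. Regret is non-negative, so it suffices to bound it on such an event.

### D.1 Proof of Theorem 6

**The familiar terms.** Clearly $F(L,C)\ge R$.

The proof of Theorem 5.1 of Auer et al. (2002) gives a prior on stationary Bernoulli instances under which every algorithm has expected regret $\Omega(\min\{n,\sqrt{Kn}\})$ in $n$ rounds. Concatenating $L$ independent draws with $n=\lfloor T/L\rfloor$ gives $F(L,0)=\Omega(\min\{T,\sqrt{KLT}\})$. In particular, $R=\Omega(\sqrt{KT})$.

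Next, give mean one to a uniformly random arm and mean zero to the others. Let the adversary set all means to $1/2$ for the first $\min\{T,\lfloor2C\rfloor\}$ rounds. The expected regret in each of these rounds is at least $1/2$. Together with $R=\Omega(1)$, this gives $F(L,C)=\Omega(\min\{T,C\})$.

It remains to prove
$$F(L,C)=\Omega\big(\min\{T,\sqrt{KLTC/R}\}\big). \tag{6}$$
This is immediate if $C=0$ or $R>T/128$. If $L\le2$, it follows from the bounds above, because $\sqrt{2KTC/R}\le C+KT/R=O(C+R)$. Assume that none of these cases holds, and set
$$k=\Big\lfloor\frac{L-1}2\Big\rfloor\ge\frac L4,\qquad x=\sqrt{\frac{KTC}{64kR}},\qquad N=\min\{\lceil x\rceil,\lfloor T/k\rfloor\}.$$
Then $N(N-1)\le2x^2$ and $kN\ge\min\{kx,T/2\}$.

**Choosing neglected windows.** Let $M_0$ give mean $3/4$ to arm 1 and mean $1/2$ to every other arm. Under $M_0$, the algorithm pulls the other arms at most $4R$ times in expectation. So some arm $a\ne1$ is pulled at most $8R/K$ times in expectation.

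There are $\lfloor T/N\rfloor\ge\max\{k,T/(2N)\}$ consecutive windows of length $N$. Choose the $k$ windows with the fewest expected pulls of $a$. Let $Q$ be the number of pulls of $a$ in them. Then
$$\mathbb E_{M_0}[Q]\le\frac{16kNR}{KT}.$$

**The environment.** Draw an independent fair bit $\sigma_J$ for each chosen window $J$. The nominal model is $M_0$, except that arm $a$ has mean $\sigma_J$ on $J$. This sequence has at most $2k+1\le L$ segments. After the first pull of $a$ in $J$, the adversary resets its mean to $1/2$ for the rest of $J$. The total corruption is at most $Q(N-1)/2$.

The first pull of $a$ in $J$ returns $\sigma_J$, a fair bit independent of everything observed before. All other pulls of $a$ also return independent fair bits. Hence, averaged over $\sigma$, the history has exactly the same law as under $M_0$.

**Conclusion.** By Markov's inequality, $Q\le64kNR/(KT)$ with probability at least $3/4$. By symmetry, $\sum_J\sigma_J\ge k/2$ with probability at least $1/2$. Both events hold with probability at least $1/4$.

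On their intersection, the corruption is at most $64kx^2R/(KT)=C$. Also $Q\le kN/4$, since $R\le T/128$ and $K\ge2$. In a window with $\sigma_J=1$, each round in which $a$ is not pulled costs at least $1/4$. The regret is therefore at least $\frac14(kN/2-Q)\ge kN/16$.

Consequently, some fixed $\sigma$ gives expected regret at least $kN/64$. Since $kx\ge\frac1{16}\sqrt{KLTC/R}$, this proves (6). ∎

### D.2 Proof of Corollary 7

Let $R_0=K^{3/8}T^{5/8}$. Then $R_0/\sqrt{KT}=(T/R_0)^{1/3}=(T/K)^{1/8}$.

For the upper bound, run $\mathsf{SPORE}(\max\{R_0,\sqrt{\beta T}\})$ with $\delta=1/T$. If $\beta>T$, the claim is trivial. Put $y=\sqrt{KLT}+C$. We may assume $y\le T$, since otherwise the ratio is at most one. Because $KLTC\le y^3$, Corollary 4 gives
$$\frac{F(L,C)}y=\widetilde O\bigg(\frac{R_0}{\sqrt{KT}}+\min\Big\{\frac Ty,\sqrt{\frac y{R_0}}\Big\}\bigg).$$
The minimum is at most $(T/y)^{1/3}(y/R_0)^{1/3}=(T/R_0)^{1/3}$.

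For the lower bound, if $F(1,0)\ge R_0$, take $(L,C)=(1,0)$. Otherwise take $L=\lceil(T/K)^{3/4}\rceil$ and $C=K^{1/8}T^{7/8}$. Then $KLTC/F(1,0)\ge T^2$, so Theorem 6 gives $F(L,C)=\Omega(T)$. Meanwhile, $\sqrt{KLT}+C=O(K^{1/8}T^{7/8})$. ∎

### D.3 Proof of Theorem 8

**The class.** A policy is either a *query* or a *key* $y\in[0,1]$. A query returns either nothing or a *signal* in $[0,1]$. The distance between two models is the larger of their maximal difference in mean rewards and the total variation distance between their query outputs.

For each $\varepsilon\in(0,1/2]$, the class $\mathcal M$ contains the following models. In all of them, rewards are deterministic, and a query earns zero and produces a signal with probability $\varepsilon$.

- In $M_{\varepsilon,y}$, every signal equals $y$. Key $y$ earns $1/2+\varepsilon$, and all other keys earn $1/2$.
- In $M_{\varepsilon,\emptyset}$, every signal is a fresh uniform point of $[0,1]$. All keys earn $1/2$.

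Distinct models with the same $\varepsilon$ are at distance $\varepsilon$.

**A base algorithm.** In each round, query with probability $q=1/\sqrt n$. Otherwise, play the most frequent signal so far, or any key if there has been no signal.

Consider $M_{\varepsilon,y}$ with corruption at most $\theta$. By Lemma 10 with $z=2\iota$, the following hold with probability at least $1-3e^{-2\iota}\ge1-e^{-\iota}/2$:

- There are at most $2\sqrt n+2\iota$ queries.
- At most $2q\theta+2\iota$ signals differ from $y$.
- For every $k$, at least $q(\varepsilon k-\theta)/2-2\iota$ signals in the first $k$ rounds equal $y$.

So $y$ is the most frequent signal once $\varepsilon k>5\theta+8\iota\sqrt n$. The regret is therefore at most $5\theta+O(\iota\sqrt n)$. Under $M_{\varepsilon,\emptyset}$, only queries incur regret. Lemma 9 gives $\beta=O(\iota^2)$ and $\gamma=O(1)$.

**The nominal sequences.** Given $N$ and $\varepsilon$, cut $[T]$ into windows of length $N$, the last possibly shorter. On each window, use $M_{\varepsilon,y}$ with an independent uniform key $y$. The variation is at most $\varepsilon T/N$, and it is zero if $N\ge T$.

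Almost surely, each round of a window up to and including its first signal has regret at least $\varepsilon$. If the window has no signal, this applies to all of its rounds. We bound the regret averaged over the keys; some fixed choice of keys then attains each bound.

**Without corruption.** Take $\varepsilon=1/(2\sqrt N)$ and consider a full window. If a signal occurs with probability at least $1/2$, then the expected number of queries is at least $1/(2\varepsilon)$, and each query costs at least $1/2$. Otherwise, the expected regret is at least $\varepsilon N/2$. In both cases the window costs at least $\sqrt N/4$. For $N\le T$, the total is thus at least $T/(8\sqrt N)$.

Taking $N=T$ gives $R\ge\sqrt T/8$. For $V>0$, taking $N=\min\{T,\lceil(T/V)^{2/3}\rceil\}$ respects the variation constraint and gives $G(V,0)=\Omega(\min\{T,(VT^2)^{1/3}\})$.

**The term $C$.** Take $N=T$ and $\varepsilon=1/2$. Let the adversary present $M_{1/2,\emptyset}$ for the first $\min\{T,\lfloor2C\rfloor\}$ rounds. Each of these rounds costs at least $1/2$. Together with $R=\Omega(1)$, this gives $G(0,C)=\Omega(\min\{T,C\})$.

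**The interaction term.** For $V,C>0$, take
$$\varepsilon=\min\Big\{\frac12,\Big(\frac{CV}{4RT}\Big)^{1/3}\Big\},\qquad N=\Big\lceil\frac{\varepsilon T}V\Big\rceil .$$
The variation is at most $V$. After the first signal in a window, the adversary presents $M_{\varepsilon,\emptyset}$ for the rest of that window.

The first signal of each window is uniform and independent of the past, and an unrevealed key is played with probability zero. Averaged over the keys, the history therefore has the same law as under $M_{\varepsilon,\emptyset}$. Under that model, the expected number of queries is at most $2R$. So the number $Q$ of signals satisfies $\mathbb E[Q]\le2\varepsilon R$, and $Q\le4\varepsilon R$ with probability at least $1/2$.

On this event, the corruption is at most
$$\varepsilon(N-1)Q\le\frac{4\varepsilon^3TR}V\le C,$$
and the regret is at least $\varepsilon T-\varepsilon(N-1)Q\ge\varepsilon T-C$. Thus $G(V,C)\ge(\varepsilon T-C)/2$. Combining this with $G(V,C)=\Omega(\min\{T,C\})$ yields
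$$G(V,C)=\Omega(\varepsilon T)=\Omega\big(\min\{T,(VT^2C/R)^{1/3}\}\big).$$
These three lower bounds and $G(V,C)\ge R$ prove the theorem. ∎

## Appendix E. Base Algorithms

**Proof of Lemma 9.** If $n<\beta$, the conclusion of Assumption 1 is trivial, since $n\le\sqrt{\beta n}$. Otherwise, run the algorithm with $\theta=\sqrt{\beta n}/\gamma$.

Modify the adversary so that it presents $M$ from the first round at which its total distance from $M$ would exceed $\theta$. This does not affect the prefixes covered by Assumption 1. The terms $\mu_M^\star-\mu_M(\pi_s)$ are non-negative, so the assumed bound holds for every prefix. By Azuma–Hoeffding and a union bound, with probability at least $1-e^{-\iota}$, every covered prefix satisfies
$$\sum_{s\le k}(\mu^\star_M-r_s)\le\sqrt{\beta_1n}+(\beta_2+1)\theta+\beta_3+\sqrt{n\iota}.$$
By the choice of $\beta$ and $\gamma$, each of the four terms is at most $\sqrt{\beta n}/4$. ∎

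**Conventions in Section 5.** Some of the cited guarantees compare realized rewards with those of the optimal policy. Converting them to the form in Lemma 9 adds $2\theta+O(\sqrt{n\iota})$, again by Azuma–Hoeffding. For MDPs, the corruption measure of Wei et al. (2022) is at most $2H$ per round, and hence at most $2H$ times our distance. This affects only the omitted $\mathrm{poly}(H)$ factors.
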